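# Certified Sparse Attention with Stored Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding an exponential perturbation to every attention score turns retrieval into weighted sampling, and Li (2026) used this to certify the error of sparse attention. That certificate needs the query, keys and values to be independent of the perturbations, so generation must redraw all of them at every step. The cost of reusing them was left open. We remove the independence hypothesis. Let keys in $\mathbb R^d$ have norm at most $1$, let queries have norm at most $\rho$, and put $\Psi=d\ln(1+\rho^2/d)$. With one perturbation per token, drawn once, a smoothed estimator retrieves $O(\varepsilon^{-2}(\Psi+\ln(1/\delta)))$ keys, up to a doubly logarithmic term. With probability $1-\delta$ it is $\varepsilon$-accurate for all queries at all steps, even when new keys and values depend on earlier perturbations. With $K$ perturbations per token and a per-call guarantee, $\Psi$ is replaced by $\Psi\min(1,\ln(1/\delta)/K)$. We prove matching lower bounds for retrieval algorithms in both settings, for every $d\ge2$ and every $\rho$. Subsampling the retrieved keys reduces the values read to $(2+o(1))\varepsilon^{-2}\ln(1/\delta)$, and the constant $2$ is optimal.

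## 1 Introduction

Exact attention costs one pass over the KV cache for each generated token. Sampling tokens in proportion to their attention weights avoids most of this work, and such a sample can be obtained by search. One attaches $E_i\sim\mathrm{Exp}(1)$ to key $k_i$ and retrieves the largest values of $\langle q,k_i\rangle+E_i$ (Li, 2026; Zharkov et al., 2026).

The known guarantees concern a call that is independent of the $E_i$. If the $E_i$ are stored, generation breaks this condition, because each estimate influences later queries, keys and values. Li (2026, Theorem 4) therefore redraws every perturbation at every step. Redrawing touches the whole cache and invalidates any search index built on the perturbed keys. Appendix F.4 of that paper asks what reuse costs.

We answer this question for generations of unbounded length and arbitrary dependence of the queries on the perturbations. The cost is governed by
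$$\Psi=d\ln(1+\rho^2/d),$$
which is at most $\rho^2$ in every dimension and does not depend on $\varepsilon$. To attain it, we replace the Horvitz–Thompson (HT) weights by weights that rise smoothly above the retrieval threshold. The change matters: in high dimension, HT weights need order $\varepsilon^{-3}$ keys (Proposition 1).

Table 1 summarizes the results. Theorem 1 gives the certificate without independence, Theorem 2 trades storage for retrieval, and Theorem 4 shows that both are optimal. Theorem 3 gives a certified algorithm that reads the optimal number of values. Our algorithms use a bound on the norms of keys and queries, and they store the norm of each value.

**Table 1.** Guarantees for perturbed retrieval. Here $\ell=\ln(1/\delta)$, the error scales satisfy $M_1\le M\le V$ (Section 3), and $J$ is the number of Li's threshold levels. Our key counts omit a doubly logarithmic term.

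| Result | Perturbations | Call may depend on them | Error | Cost |
|---|---|---|---|---|
| Li, Thm. 4 and Prop. 1 | redrawn | no | $\varepsilon M$ | $O\big(\frac{V^2}{M^2\varepsilon^2}\ln\frac J\delta+\frac D{\max_i w_i}\big)$ values |
| Zharkov et al., Thm. 5 | stored | no | $\varepsilon V$ | $O(\varepsilon^{-2})$ keys at $\delta=1/3$ |
| Theorems 1 and 4(i) | stored | yes | $\varepsilon M_1$ | $\Theta(\varepsilon^{-2}(\ell+\Psi))$ keys |
| Theorems 2 and 4(ii) | stored, $K$ per token | yes | $\varepsilon M_1$ | $\Theta(\varepsilon^{-2}(\ell+\Psi\min(1,\ell/K)))$ keys |
| Theorem 3 | stored | yes | $\varepsilon M_1$ | $(2+o(1))\varepsilon^{-2}\ell$ values |

## 2 Related Work

**Sampling for attention.** MagicPIG (Chen et al., 2025), vAttention (Desai et al., 2026) and SANTA (Lee et al., 2026) estimate attention from sampled tokens. Mussmann et al. (2017) combine random perturbations with inner product search. The closest works are Li (2026), whose problem and error measures we adopt, and Zharkov et al. (2026), who implement priority sampling (Duffield et al., 2007) by storing $E_i$ as an extra key coordinate. Both analyze a fixed call. He et al. (2026) allow adaptive prompts, but certify the fraction of inaccurate rows in a stream by exact audits. Sampling according to value norms appears in Han et al. (2024).

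**Robustness to adaptive inputs.** Martingale analyses of sampling from adaptive streams are due to Ben-Eliezer and Yogev (2020), Alon et al. (2021), Braverman et al. (2021) and Kenneth-Mordoch and Sapir (2025). Cherapanamjeri et al. (2023) handle unlimited kernel density queries by a union bound over a net. For our query ball, an $\varepsilon$-net has logarithmic size of order $d\ln(1+\rho/\varepsilon)$ when $\rho\ge2\varepsilon$, which exceeds $\Psi$ by an unbounded factor as $d\to\infty$ or $\varepsilon\to0$. Storing many independent copies and consulting a random few is the method of Cherapanamjeri and Nelson (2020). Theorem 2 uses it, and Theorem 4 shows that the resulting trade-off is tight.

**Concentration.** Gaussian posteriors in PAC-Bayes bounds are standard (Langford and Shawe-Taylor, 2002; Catoni and Giulini, 2017), as are time-uniform versions (Chugg et al., 2023). Nakakita (2024) undoes Gaussian smoothing by a second-order expansion and bounds the remainder by Rademacher complexity. We use a fourth-order identity whose remainder becomes part of the posterior, and combine it with the Hilbert-space supermartingale of Pinelis (1994).

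## 3 Problem Setup

**Attention.** After $n$ steps, a head holds keys $k_1,\dots,k_n\in\mathbb R^d$ and values $v_1,\dots,v_n$ in a Euclidean space of any dimension. We scale so that $\|k_i\|\le1$ and $\|q\|\le\rho$. Write
$$s_i=\langle q,k_i\rangle,\qquad w_i=e^{s_i},\qquad D=\sum_iw_i,\qquad N=\sum_iw_iv_i,\qquad o=N/D .$$

**Error measures.** Li's value scale is $M=(\sum_iw_i\|v_i\|^2/D)^{1/2}$. Our upper bounds use $M_1=\sum_iw_i\|v_i\|/D$. With $V=\max_i\|v_i\|$, we have $\|o\|\le M_1\le M\le V$. Our lower bounds use values $\pm1$, for which $M_1=M=V=1$.

**Generation.** When token $n$ is appended, it receives independent $\mathrm{Exp}(1)$ variables $E_n^1,\dots,E_n^K$, which never change. The default is $K=1$. We assume a filtration $(\mathcal F_n)$ such that $(k_n,v_n)$ is $\mathcal F_{n-1}$-measurable, while $(E_n^1,\dots,E_n^K)$ is $\mathcal F_n$-measurable and independent of $\mathcal F_{n-1}$. Thus a token may depend on all earlier perturbations, and a query may depend on all of them.

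A causal transformer satisfies this assumption when the perturbations are independent across layers, KV heads and positions, because it computes a key and value before using their perturbation.

**Parameters.** Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. Put $\ell=\ln(1/\delta)$ and
$$\omega_n=\ln\Big(3+|\ln(\varepsilon^2n)|+\Big|\ln\Big(\varepsilon^2\sum_{i\le n}\|v_i\|\Big)\Big|\Big),\qquad \Lambda_n=\Psi+\ell+\omega_n .$$
If all values are zero, the last summand in $\omega_n$ is dropped. The term $\omega_n$ pays for covering all steps and all scales of the values. The constants $C,C_1,c_0$ and those in $O(\cdot)$ are absolute.

## 4 Method

### 4.1 Retrieval

We estimate sums of the form
$$F=\sum_iw_ix_i,\qquad W=\sum_iw_ib_i,\qquad\text{where } b_i=\|x_i\| .$$
Taking $x_i=1$ gives $D$. Taking $x_i=v_i$ gives $N$ and $DM_1$. Tokens with $b_i=0$ are omitted. The perturbed score
$$z_i=s_i+\ln b_i+E_i$$
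is the inner product of $(q,1)$ with the stored vector $(k_i,\ln b_i+E_i)$, so the index only needs insertions.

Given a budget $m$, we compute the sums exactly if there are at most $m$ tokens. Otherwise a search returns $m$ tokens, whose smallest perturbed score we call $z_{\min}$. The search has *slack* $\Delta\ge0$ if every other token has $z_i\le z_{\min}+\Delta$. Exact top-$m$ search has slack $0$. We use the integer level $t=\lceil z_{\min}+\Delta\rceil$.

### 4.2 Smooth weights

Let $g$ be the distribution function of the sum of four independent uniform variables on $[0,1]$. It equals $0$ on $(-\infty,0]$ and $1$ on $[4,\infty)$. Define
$$c_g=\int_0^\infty g(x)e^{-x}dx=(1-e^{-1})^4,\qquad h(y,E)=g(y+E)+e^y\int_0^{\max(y,0)}g(x)e^{-x}dx .$$
A retrieved token receives the weight
$$\hat W_i=c_g^{-1}e^t\,h(s_i+\ln b_i-t,\,E_i).$$
We set $\hat F=\sum_i\hat W_ix_i/b_i$ and $\hat W=\sum_i\hat W_i$. In the exact case, $\hat W_i=w_ib_i$.

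The search with $x_i=1$ yields $\hat D$. The search with $x_i=v_i$ yields $\hat N=\hat F$ and $\hat W$. We return $\hat o=\hat N/\hat D$ and $\hat M=\hat W/\hat D$, or zeros if $\hat D=0$.

### 4.3 Reading fewer values

The weights depend on the values only through their stored norms. We may therefore draw $u$ indices independently with probabilities $\hat W_i/\hat W$, using fresh coins, and read only those values. The *subsampled estimate* $\tilde o$ is $\hat M$ times the average of the corresponding vectors $v_i/\|v_i\|$. It is zero if $\hat W=0$.

### 4.4 Several perturbations per token

Let $R=\lceil4\ln(2/\delta)\rceil$. If $K\le R$, we compute $\hat o$ from every copy of the perturbations. Otherwise we compute it from $R$ copies, drawn uniformly with replacement using fresh coins. Around each estimate, take the smallest ball that contains more than half of the estimates. We return the center with the smallest radius, as in Hsu and Sabato (2016).

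## 5 Theory

Appendix A contains the proofs. We begin with two properties of the weights.

**Lemma 1 (Unbiased weights).** *For $E\ge0$, the function $h(y,E)$ is nonnegative and vanishes when $y+E\le0$. Let $\bar g(y)=\int_0^\infty g(y+a)e^{-a}da$. Then $\bar g(y)\le c_ge^y$ and*
$$h(y,E)-c_ge^y=g(y+E)-\bar g(y).$$

Write $H_\sigma f(x)=\mathbb Ef(x+\sqrt\sigma G)$, where $G$ is standard normal.

**Lemma 2 (Gaussian mixture).** *There are a probability law $\nu$ on $(0,1]$ and functions $f_\sigma$ with $|f_\sigma(x)|\le3\cdot\mathbb 1\{x>0\}$ such that*
$$g=\int H_\sigma f_\sigma\,d\nu(\sigma),\qquad\int\sigma^{-1}d\nu(\sigma)=\tfrac32 .$$

By Lemma 1, tokens that were not retrieved have weight exactly zero. By Lemma 2, the error at a query is nevertheless an average over Gaussian perturbations of that query. Moving a Gaussian prior to any query costs relative entropy $O(\Psi)$, and this is the price of uniformity.

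**Theorem 1 (Certificates for all queries and steps).** *Let $K=1$. With probability at least $1-\delta$, the following holds simultaneously for every step $n$, every $\|q\|\le\rho$, and every search with slack $\Delta$ and budget $m\ge Ce^\Delta\varepsilon^{-2}\Lambda_n$:*
$$|\hat D-D|\le\varepsilon D,\qquad\|\hat o-o\|\le\varepsilon M_1,\qquad|\hat M-M_1|\le\varepsilon M_1 .$$

A call retrieves at most $2m$ keys, and $m$ is known before the search. One event covers the whole generation and all query heads that share the cache. An approximate index with known slack costs only the factor $e^\Delta$. From now on we take $\Delta=0$.

**Corollary 1 (Output norm).** *Let $\kappa_1=M_1/\|o\|$. There is a stopping rule that, with probability at least $1-\delta$, achieves $\|\hat o-o\|\le\varepsilon\|o\|$ for all steps and queries and retrieves $O(\kappa_1^2\varepsilon^{-2}(\Lambda_n+\ln\ln(16\kappa_1)))$ keys per call.*

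Together, these statements extend Li's Theorem 4 to stored perturbations for all three of its error measures.

**Theorem 2 (Storage against retrieval).** *For every $K\ge1$, the method of Section 4.4 with budget $m=\lceil C\varepsilon^{-2}(1+\Lambda_n/K)\rceil$ retrieves*
$$O\Big(\varepsilon^{-2}\big[\ell+(\Psi+\omega_n)\min(1,\ell/K)\big]\Big)$$
*keys per call. Each call satisfies $\Pr[\|\hat o-o\|>\varepsilon M_1]\le\delta$, even if its step and query are chosen with knowledge of all stored perturbations and earlier coins.*

With $K\ge\Psi+\omega_n$, an adaptive call therefore costs $O(\varepsilon^{-2}\ell)$ keys, the optimal order for an independent call.

**Theorem 3 (Values read).** *(i) Let $\eta\in(0,1/2)$. Run Theorem 1 with accuracy $\eta\varepsilon$ and failure probability $\delta/2$, and subsample*
$$u=\Big\lceil\frac{(2+4\varepsilon/3)\ln(4/\delta)}{(1-2\eta)^2\varepsilon^2}\Big\rceil$$
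*values. Each call, chosen as in Theorem 2, satisfies $\Pr[\|\tilde o-o\|>\varepsilon M_1]\le\delta$.*

*(ii) Let $\varepsilon<1$ and $\delta<1/4$. Suppose that an algorithm knows all keys and value norms, reads at most $u$ values adaptively, and has $\Pr[\|\hat o-o\|>\varepsilon M]\le\delta$ on every fixed call. Then*
$$u\ge\frac{2\big(\sqrt{1+\ln(1/(4\delta))}-1\big)^2}{\operatorname{artanh}^2\varepsilon}.$$

As $\varepsilon,\delta,\eta\to0$, both bounds are $(2+o(1))\varepsilon^{-2}\ell$. Li obtains this count only at a threshold that requires knowing $D$, with a lower bound smaller by a factor of about $35$. The bound for Li's certified rule also carries the factor $(V/M)^2$ and an additive term that can be linear in $n$. Part (i) has neither. Part (ii) is the classical change of measure for a biased coin.

The next theorem shows that $\Psi$ is necessary. It concerns algorithms that know the keys and the value norms, and that learn a value only by retrieving its token during the call. The estimator is arbitrary.

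**Theorem 4 (Lower bounds).** *Let $d\ge2$, $\rho\ge0$, $\varepsilon\le1/20$ and $\delta\le1/400$. Suppose that a call makes at most $m$ retrievals.*

*(i) Suppose that tokens with equal keys and equal value norms are retrieved in an order fixed by the algorithm's randomness, independently of the query and of any further information about the values. If on every cache the error is at most $\varepsilon M$ for all queries simultaneously with probability at least $1-\delta$, then*
$$m\ge c_0\,\varepsilon^{-2}(\ell+\Psi).$$

*(ii) Suppose that on unit-norm values each retrieval takes the next token from one of the $K$ rankings by $s_i+E_i^j$. The ranking may be chosen adaptively and with fresh coins, and a token's perturbations are revealed only when it is retrieved. If $\Pr[\|\hat o-o\|>\varepsilon M]\le\delta$ for every cache and every query chosen as a function of the perturbations, then*
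$$m\ge c_0\,\varepsilon^{-2}\big(\ell+\Psi\min(1,\ell/K)\big).$$

*The hard caches are fixed in advance, have values $\pm1$, and satisfy $\omega_n=O(\Psi+\ell)$.*

Part (i) allows any distribution of the perturbations and any number of adaptive searches with arbitrary search vectors. On the hard caches, the bounds of Theorems 1 and 2 match those of Theorem 4 up to absolute constants.

The proof hides a message of $\Omega(\Psi)$ bits in the values, in such a way that accurate answers identify it. It then reveals a random set of values that is too small to carry the message. An algorithm with few retrievals would stay inside this set often enough to decode the message anyway.

Finally, the earlier estimators do not satisfy Theorem 1.

**Proposition 1 (HT weights lose a power of $\varepsilon$).** *Fix $\rho>0$ and an even integer $\tau\ge2$. There are caches with $n=d=\tau m$ on which the following holds with probability tending to $1$ as $m\to\infty$. Some query gives error at least $\frac14(\rho^2/m)^{1/3}M$ for the HT ratio estimator, both with priority sampling of size $m$ and with threshold sampling at $\tau$, whose sample has size $(1+o(1))m$.*

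## 6 Limitations and Discussion

**Constants.** Our proof gives a constant $C$ above $10^8$, and $c_0$ is very small. The results determine the order of the retrieval cost. They do not give a practical budget at current context lengths, and we report no experiments.

**Search time.** We count retrieved keys and values read. Stored perturbations make a persistent index possible, but its running time is a separate question.

**Scope of the lower bounds.** Theorem 4 does not cover indexes that store summaries of the values. Its queries may depend directly on the perturbations. An adversary that sees only outputs may need many calls to find them, so short generations could admit smaller budgets.

**Meaning of the certificate.** The error is measured against exact attention on the cache that the generation actually produced. It does not bound the change in the generated text.

## 7 Conclusion

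A sparse attention certificate can hold throughout a generation with perturbations that are drawn once. Up to a doubly logarithmic term, reuse adds $\Theta(\varepsilon^{-2}d\ln(1+\rho^2/d))$ retrieved keys per call. For per-call guarantees, more stored perturbations remove this overhead, and subsampling makes the number of values read asymptotically optimal.

## References

- N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor and E. Yogev (2021). Adversarial laws of large numbers and optimal regret in online classification. arXiv:2101.09054.
- O. Ben-Eliezer and E. Yogev (2020). The adversarial robustness of sampling. PODS.
- V. Braverman, A. Hassidim, Y. Matias, M. Schain, S. Silwal and S. Zhou (2021). Adversarial robustness of streaming algorithms through importance sampling. arXiv:2106.14952.
- O. Catoni and I. Giulini (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.
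- Z. Chen et al. (2025). MagicPIG: LSH sampling for efficient LLM generation. ICLR.
- Y. Cherapanamjeri and J. Nelson (2020). On adaptive distance estimation. arXiv:2010.11252.
- Y. Cherapanamjeri, S. Silwal, D. Woodruff, F. Zhang, Q. Zhang and S. Zhou (2023). Robust algorithms on adaptive inputs from bounded adversaries. arXiv:2304.07413.
- B. Chugg, H. Wang and A. Ramdas (2023). A unified recipe for deriving (time-uniform) PAC-Bayes bounds. arXiv:2302.03421.
- A. Desai et al. (2026). vAttention: Verified sparse attention via sampling. ICLR.
- N. Duffield, C. Lund and M. Thorup (2007). Priority sampling for estimation of arbitrary subset sums. J. ACM 54(6).
- I. Han et al. (2024). HyperAttention: Long-context attention in near-linear time. ICLR.
- Y. He, C. Guo, K. Zhou, J. Ma and L. Xu (2026). Randomized spot checks certify sparse attention on any prompt stream. arXiv:2612.23953.
- D. Hsu and S. Sabato (2016). Loss minimization and parameter estimation with heavy tails. JMLR 17.
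- Y. Kenneth-Mordoch and S. Sapir (2025). On the adversarial robustness of online importance sampling. arXiv:2507.02394.
- J. Langford and J. Shawe-Taylor (2002). PAC-Bayes and margins. NIPS.
- K. Lee et al. (2026). Stochastic sparse attention for memory-bound inference. arXiv:2605.01910.
- R. Li (2026). Certified sparse attention via perturbed retrieval. arXiv:2610.24991.
- S. Mussmann, D. Levy and S. Ermon (2017). Fast amortized inference and learning in log-linear models with randomly perturbed nearest neighbor search. UAI.
- S. Nakakita (2024). Dimension-free uniform concentration bound for logistic regression. arXiv:2405.18055.
- I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. 22(4).
- S. Zharkov, K. Singal, A. Padaki and A. Andoni (2026). Attention via black-box vector search. arXiv:2610.10135.

## A Proofs

### A.1 Concentration tools

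Ville's inequality says that a nonnegative supermartingale starting at or below $1$ ever exceeds $1/\delta$ with probability at most $\delta$. The Donsker–Varadhan inequality says that, for probability measures $Q,\Pi$ and a function $\phi$ bounded below,
$$\mathbb E_Q\phi\le\mathrm{KL}(Q\|\Pi)+\ln\mathbb E_\Pi e^\phi .$$

**Lemma A.1 (Pinelis, 1994).** *For a fixed vector $x$ and a bounded random vector $Y$ with mean zero,*
$$\mathbb E\cosh\|x+Y\|\le\cosh\|x\|\cdot\exp\mathbb E\big[e^{\|Y\|}-1-\|Y\|\big].$$
*If $\|Y\|\le1$, the last factor is at most $\exp\mathbb E\|Y\|^2$.*

*Proof.* The Hessian of $\cosh\|\cdot\|$ at $x$ has eigenvalues $\cosh\|x\|$ and $\sinh\|x\|/\|x\|\le\cosh\|x\|$. Hence $\phi(a)=\cosh\|x+aY\|$ satisfies $\phi''(a)\le\|Y\|^2e^{a\|Y\|}\cosh\|x\|$ for $a\ge0$. Apply Taylor's formula on $[0,1]$ and use $\mathbb E\phi'(0)=0$. Finally, $e^y-1-y\le y^2$ on $[0,1]$. ∎

### A.2 Proofs of Lemmas 1 and 2

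*Lemma 1.* Both terms of $h$ are nonnegative. If $y+E\le0$, then $y\le0$ and both vanish. A substitution gives $\bar g(y)=e^y\int_{\max(y,0)}^\infty g(x)e^{-x}dx$. So the second term of $h$ equals $c_ge^y-\bar g(y)$. ∎

*Lemma 2.* We have $g''(x)=p_3(x)-p_3(x-1)$, where $p_3\le1$ is the density of a sum of three uniforms. So $|g''|\le1$. The function $g'''$ is Lipschitz. Its derivative $g^{(4)}$ equals $1,-3,3,-1$ on the four open unit intervals in $(0,4)$, and we set it to zero elsewhere.

For fixed $x$, put $\phi(\sigma)=H_\sigma g(x)$. The heat equation gives $\phi'=\frac12H_\sigma g''(x)$ and $\phi''=\frac14H_\sigma g^{(4)}(x)$, both bounded. Integration by parts gives $\phi(0)=\phi(1)-\phi'(1)+\int_0^1\sigma\phi''(\sigma)d\sigma$, that is,
$$g=\tfrac12H_1(2g-g'')+\int_0^1H_\sigma\big(\tfrac14g^{(4)}\big)\,\sigma\,d\sigma .$$
Let $\nu$ have an atom of mass $1/2$ at $1$ and density $\sigma$ on $(0,1)$. Take $f_1=2g-g''$, and $f_\sigma=g^{(4)}/4$ for $\sigma<1$. ∎

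### A.3 A uniform deviation bound

Fix one of the sequences $x_i=1$ or $x_i=v_i$, and a number $0<\lambda\le1/640$. All sums run over $i\le n$ with $b_i>0$. Define the unit vectors $\xi_i=(x_i/b_i,1)/\sqrt2$. For an integer $t$, put
$$y_i=s_i+\ln b_i-t,\qquad\mu_t=\sum_ie^{y_i}=We^{-t},\qquad Z_t^j=\sum_i\big(g(y_i+E_i^j)-\bar g(y_i)\big)\xi_i .$$

**Lemma A.2.** *With probability at least $1-\delta$, for every $n$ with $\sum_ib_i>0$ and every $\|q\|\le\rho$, there are numbers $L_1,\dots,L_K\ge1$ such that*
$$\sum_jL_j\le2K+\Psi+\ln\frac3\delta+2\ln\Big(2+\rho+\Big|\ln\Big(\lambda^2\sum_ib_i\Big)\Big|\Big),\tag{1}$$
*and $\|Z_t^j\|\le17\lambda\mu_t$ for every $j$ and every integer $t$ with $\lambda^2\mu_t\ge L_j$.*

*Proof.* *Fixed parameters.* Fix $\theta\in\mathbb R^d$, $\sigma\in(0,1]$ and $t\in\mathbb Z$. Put $y_i(\theta)=\langle\theta,k_i\rangle+\ln b_i-t$ and $\sigma_i=\sigma(1-\|k_i\|^2)$, and define
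$$X_i(a)=(H_{\sigma_i}f_\sigma)(y_i(\theta)+a),\qquad\bar X_i=\int_0^\infty X_i(a)e^{-a}da,\qquad V_i=9e^{y_i(\theta)+\sigma_i/2}.$$
The function $X_i$ and the number $V_i$ are $\mathcal F_{i-1}$-measurable, and $|X_i|\le3$. Let $G$ be an independent standard normal variable. Jensen's inequality and $\Pr[E>-y]\le e^y$ give
$$\mathbb E[X_i(E_i^j)^2\mid\mathcal F_{i-1}]\le9\Pr[y_i(\theta)+\sqrt{\sigma_i}G+E_i^j>0\mid\mathcal F_{i-1}]\le V_i .$$
Since $6\lambda\le1$, Lemma A.1 shows that
$$S_n^j(\theta,\sigma,t)=\cosh\Big(\lambda\Big\|\sum_i(X_i(E_i^j)-\bar X_i)\xi_i\Big\|\Big)\exp\Big(-\lambda^2\sum_iV_i\Big)$$
is a nonnegative supermartingale in $n$ that starts at $1$.

*Mixing.* For $r\in\mathbb Z$, let
$$\bar S_n^j(\theta,\sigma,r)=\sum_{t\le r}2^{t-r-1}S_n^j(\theta,\sigma,t).$$
Given $\mathcal F_{n-1}$, these variables are independent across $j$. Hence $\prod_j(1+\bar S_n^j)/2$ is also a supermartingale.

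Let $\Pi$ draw $\sigma\sim\nu$ and then $\theta\sim\mathcal N(0,(\sigma+\rho^2/d)I)$. Let $\pi_r=1/(3(1+|r|)^2)$, so that $\sum_r\pi_r<1$. By Ville's inequality, with probability at least $1-\delta$,
$$\sum_r\pi_r\,\mathbb E_\Pi\prod_j\frac{1+\bar S_n^j(\theta,\sigma,r)}2\le\frac1\delta\qquad\text{for all }n.\tag{2}$$
The rest of the proof is deterministic on this event.

*Choosing a posterior.* Fix $n$ and $q$. Let $Q$ draw $\sigma\sim\nu$ and then $\theta\sim\mathcal N(q,\sigma I)$. Given $\sigma$, the relative entropy of the two Gaussians is
$$\frac d2\ln\Big(1+\frac{\rho^2}{d\sigma}\Big)+\frac{\|q\|^2-\rho^2}{2(\sigma+\rho^2/d)}\le\frac\Psi{2\sigma},$$
because $\ln(1+x/\sigma)\le\sigma^{-1}\ln(1+x)$. Lemma 2 gives $\mathrm{KL}(Q\|\Pi)\le3\Psi/4$.

Take $r=\lfloor\ln(\lambda^2W)\rfloor$ and
$$L_j=1+\mathbb E_Q\ln\big(1+\bar S_n^j(\theta,\sigma,r)\big).$$
The Donsker–Varadhan inequality and (2) give
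$$\sum_jL_j\le K(1+\ln2)+\tfrac34\Psi+\ln\frac1{\delta\pi_r}.$$
Since $|s_i|\le\rho$, we have $|r|\le1+\rho+|\ln(\lambda^2\sum_ib_i)|$. This proves (1).

*Averaging.* Under $Q$ and given $\sigma$, the variable $y_i(\theta)$ is normal with mean $y_i$ and variance $\sigma\|k_i\|^2=\sigma-\sigma_i$. So for every $a$,
$$\mathbb E_QX_i(a)=\int H_\sigma f_\sigma(y_i+a)\,d\nu(\sigma)=g(y_i+a).$$
It follows that $\mathbb E_Q\bar X_i=\bar g(y_i)$. Also $\mathbb E_QV_i\le9\sqrt e\,e^{y_i}\le15e^{y_i}$.

Suppose $\lambda^2\mu_t\ge L_j$. Then $\lambda^2\mu_t\ge1$, so $t\le r$ and $r-t+1\le e^{r-t}\le\lambda^2\mu_t$. Convexity of the norm and $\ln\cosh x\ge x-\ln2$ give
$$\lambda\|Z_t^j\|-\ln2-15\lambda^2\mu_t\le\mathbb E_Q\ln S_n^j(\theta,\sigma,t)\le L_j-1+(r-t+1)\ln2 .$$
Therefore $\lambda\|Z_t^j\|\le17\lambda^2\mu_t$. ∎

**Lemma A.3.** *On the event of Lemma A.2, if copy $j$ is searched with slack $\Delta$ and budget $m\ge e^{6+\Delta}L_j/\lambda^2$, then $\|\hat F-F\|$ and $|\hat W-W|$ are at most $160\lambda W$.*

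*Proof.* We may assume that there are more than $m$ tokens. Let $t_0$ be the largest integer with $\lambda^2\mu_{t_0}\ge L_j$, so that $\mu_{t_0}<eL_j/\lambda^2$. Put $t_1=t_0-\lceil\Delta\rceil-4$. Since $g=1$ on $[4,\infty)$, Lemma 1 and the last coordinate of $Z_{t_1}^j$ give
$$\#\{i:z_i\ge t_1+4\}\le\sum_ig(z_i-t_1)\le(c_g+17\sqrt2\lambda)\mu_{t_1}\le\mu_{t_1}<m .$$
Hence $z_{\min}<t_0-\lceil\Delta\rceil$, and the level used satisfies $t\le t_0$.

Every token that was not retrieved has $z_i\le t$, so including it in the estimate adds zero. Lemma 1 now gives
$$(\hat F-F,\ \hat W-W)=\sqrt2\,c_g^{-1}e^tZ_t^j .$$
This vector has norm at most $17\sqrt2\,c_g^{-1}\lambda W\le160\lambda W$. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

*Theorem 1.* Apply Lemma A.2 to both sequences, with $\lambda=\varepsilon/640$ and failure probability $\delta/2$ each. We have $2\ln(1+\rho)\le\ln2+\ln(1+\rho^2)\le\ln2+\Psi$ and $\omega_n\ge1$. So the right side of (1) is at most $2K+C_1\Lambda_n$.

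For $K=1$ and large enough $C$, Lemma A.3 gives
$$|\hat D-D|\le\tfrac\varepsilon4D,\qquad\|\hat N-N\|\le\tfrac\varepsilon4DM_1,\qquad|\hat W-DM_1|\le\tfrac\varepsilon4DM_1 .$$
Since $\hat D\ge3D/4$ and $\|o\|\le M_1$,
$$\|\hat o-o\|=\frac{\|\hat N-N-o(\hat D-D)\|}{\hat D}\le\tfrac23\varepsilon M_1 .$$
The same computation bounds $|\hat M-M_1|$. ∎

*Corollary 1.* For $j=1,2,\dots$, apply Theorem 1 with $\varepsilon_j=2^{-j}\varepsilon$ and $\delta_j=\delta/(j(j+1))$. All these events hold together with probability at least $1-\delta$. In round $j$ we have $\hat M\ge M_1/2$, so $\beta=2\varepsilon_j\hat M$ bounds the error.

We stop when the computation becomes exact or when $\beta\le\varepsilon\|\hat o\|/(1+\varepsilon)$, which is Li's test. In the latter case $\|o\|\ge\|\hat o\|-\beta\ge\|\hat o\|/(1+\varepsilon)$, so $\beta\le\varepsilon\|o\|$.

Once $2^j\ge8\kappa_1$, we have $\beta\le\frac9{32}\varepsilon\|o\|$ and $\|\hat o\|\ge\frac78\|o\|$, so the test passes. Round $j$ retrieves $O(4^j\varepsilon^{-2}(\Lambda_n+\ln(j+1)))$ keys. Summing over $2^j\le16\kappa_1$ gives the bound. ∎

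### A.5 Proof of Theorem 2

Apply Lemma A.2 to both sequences, with $\lambda=\varepsilon/1920$ and failure probability $\delta/4$ each. Let $L_j$ be the larger of the two numbers for copy $j$. After enlarging $C_1$, we have $\sum_jL_j\le4K+2C_1\Lambda_n$ for every step and query. So at least $7K/8$ copies satisfy $L_j\le32+16C_1\Lambda_n/K$. For large enough $C$, each of them has error at most $\varepsilon M_1/3$, as in Section A.4. Call these copies good.

If all copies are used, a majority is good. Otherwise, condition on everything before the call. By Hoeffding's inequality, a strict majority of the $R$ draws is good except with probability $e^{-9R/32}\le\delta/2$.

When a majority is good, the ball around any good estimate has radius at most $2\varepsilon M_1/3$. The selected ball is no larger and contains a good estimate. Its center therefore has error at most $\varepsilon M_1$.

The call retrieves at most $2m\min(K,R)$ keys. We have $R=O(\ell)$ and
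$$\min(K,R)(1+\Lambda_n/K)\le R+\ell+(\Psi+\omega_n)\min(1,R/K).\qquad∎$$

### A.6 Proof of Theorem 3

*Upper bound.* Condition on everything before the subsampling. The sampled unit vectors are independent, and $\hat M$ times their mean is $\hat o$. After centering, each has norm at most $2$ and second moment at most $1$. Let $Y$ be the sum of the centered vectors. Lemma A.1 and the inequality $e^y-1-y\le y^2/(2(1-y/3))$ on $[0,3)$ give, for $0<\lambda<3/2$,
$$\mathbb E\cosh(\lambda\|Y\|)\le\exp\frac{u\lambda^2}{2(1-2\lambda/3)} .$$
Put $\varepsilon'=(1-2\eta)\varepsilon$ and $\lambda=\varepsilon'/(1+2\varepsilon'/3)$. Markov's inequality yields
$$\Pr[\|Y\|>u\varepsilon']\le2\exp\Big(-\frac{u\varepsilon'^2}{2+4\varepsilon'/3}\Big)\le\frac\delta2 .$$
Outside this event and the failure event of Theorem 1,
$$\|\tilde o-o\|\le\eta\varepsilon M_1+\varepsilon'(1+\eta)M_1\le\varepsilon M_1 .$$

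*Lower bound.* Fix $\gamma\in(\varepsilon,1)$ and take $n\ge\max(u,2\ell/(\gamma-\varepsilon)^2)$ identical keys. Under $P_+$, $P_-$ and $P_0$, let the values be independent signs with means $\gamma$, $-\gamma$ and $0$. We may assume that exactly $u$ distinct values are read. Let $T$ be their sum.

By symmetry, assume that the event $A=\{\hat o\le0\}$ has $P_0(A)\ge1/2$. Hoeffding's inequality gives $P_+(o\le\varepsilon)\le\delta$, so $P_+(A)\le2\delta$.

Let $\beta=\operatorname{artanh}\gamma$. The likelihood ratio of the transcript under $P_+$ to that under $P_0$ is $e^{\beta T}/\cosh^u\beta\ge e^{\beta T-u\beta^2/2}$. Also $\mathbb E_0T^2=u$, so $\mathbb E_0[\,|T|\mid A]\le\sqrt{2u}$. Jensen's inequality gives
$$2\delta\ge P_+(A)\ge\tfrac12\exp\big(-u\beta^2/2-\beta\sqrt{2u}\big).$$
Equivalently, $(\beta\sqrt{u/2}+1)^2\ge1+\ln(1/(4\delta))$. Let $\gamma\downarrow\varepsilon$. ∎

### A.7 Proof of Theorem 4

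The preceding argument with $\gamma=2\varepsilon$ and $n=\lceil2\ell/\varepsilon^2\rceil$ gives $m=\Omega(\ell/\varepsilon^2)$ in both models. (If $m>n$, this bound is immediate.) It proves the theorem whenever $\Psi=O(\ell)$. Since $\Psi\le\rho^2$, we may assume $\rho\ge2^{24}$.

*Parameters.* Set
$$B=\min\big(\lfloor d/2\rfloor,\lfloor\rho^2/2^{48}\rfloor\big),\qquad\rho'=\rho/\sqrt B,\qquad p=\lfloor\rho'^{1/3}\rfloor\ge256,\qquad\Gamma=\tfrac14B\ln p .$$
If $B=\lfloor\rho^2/2^{48}\rfloor$, then $\Gamma\ge B\ge2^{-49}\Psi$. Otherwise $d\le3B$ and $1+\rho^2/d\le1+(p+1)^6\le p^7$, so $\Psi\le84\Gamma$. In both cases $\Gamma=\Omega(\Psi)$. We may therefore also assume $\Gamma\ge4\ell$ and $m\le\Gamma/\varepsilon^2$.

*Instances.* Choose $B$ mutually orthogonal planes in $\mathbb R^d$. In plane $l$, let $k^{l,1},\dots,k^{l,p}$ be the vertices of a regular polygon on the unit circle. Each vertex is the key of a *cluster* of $n_0=\lceil2\varepsilon^{-2}\ln(16Bp)\rceil$ tokens. Since $Bp\le\rho^2$, we have $1\le\varepsilon^2n=O(\rho^3)$, so $\omega_n=O(\Psi)$.

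For $J\in[p]^B$, let $q_J=\rho'\sum_lk^{l,J_l}$, which has norm $\rho$. Let $I(J)$ be the set of $n_*=Bn_0$ tokens in the clusters $(l,J_l)$. These tokens have score $\rho'$. All others have score at most $\rho'\cos(2\pi/p)\le\rho'-8\rho'/p^2\le\rho'-8p$.

Draw $J^*$ uniformly and put $\gamma=10\varepsilon$. Given $J^*$, the values are independent signs, with mean $\gamma$ on $I(J^*)$ and mean $0$ elsewhere. Call $J$ *near* if it agrees with $J^*$ in more than $B/2$ coordinates.

Let $\mathcal V$ be the event that every cluster average is within $\varepsilon$ of its mean. Hoeffding's inequality gives $\Pr\mathcal V\ge7/8$. On $\mathcal V$,
$$o(q_{J^*})\ge\frac\gamma{1+pe^{-8p}}-\varepsilon\ge8.9\varepsilon,$$
whereas for every $J$ that is not near,
$$o(q_J)\le\big(\tfrac12+e^{-8p}\big)\gamma+\varepsilon\le6.1\varepsilon .$$
Say that a run *accepts* if its output exceeds $7.5\varepsilon$. On $\mathcal V$, an accurate run on $q_{J^*}$ accepts, and an accurate run on $q_J$ accepts only if $J$ is near.

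*Few values do not identify $J^*$.* Let $\mathcal R$ be a random variable independent of $(J^*,v)$, and let $U$ be a set of tokens determined by $\mathcal R$. We claim that every function $\hat J$ of $(\mathcal R,v_U)$ satisfies
$$\Pr[\hat J\text{ is near}]^2\le2^{-B}e^{-\Gamma}\,\mathbb E(1+\gamma^2)^{|U\cap I(J^*)|}.\tag{3}$$
Compare with the law under which all signs are uniform and independent of $J^*$. Under that law, $\hat J$ is near with probability at most $2^Bp^{-B/2}\le2^{-B}e^{-\Gamma}$. The likelihood ratio of $(J^*,\mathcal R,v_U)$ is $\prod_{i\in U\cap I(J^*)}(1+\gamma v_i)$. Its second moment is the expectation in (3), so Cauchy–Schwarz proves the claim.

*Part (i).* Draw an independent exponential variable $u_c$ of rate $2\gamma^2$ for each cluster $c$. Let $U$ contain the first $\lfloor u_c\rfloor$ tokens of that cluster in its retrieval order, or all of them if there are fewer. Let $\mathcal R$ consist of the $u_c$ and all of the algorithm's randomness. The expectation in (3) is at most $(\mathbb Ee^{\gamma^2u_c})^B=2^B$.

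The decoder simulates every query $q_J$, abandoning a run when it leaves $U$. It returns any $J$ whose run finishes and accepts, and an arbitrary $J$ if there is none.

With probability at least $1/2$, the event $\mathcal V$ holds and all queries are answered accurately. Condition on $J^*$, the values and the algorithm's randomness. The run on $q_{J^*}$ retrieves a prefix of some length $m_c$ from each cluster, with $\sum_cm_c\le m$. It stays in $U$ with probability at least $\prod_ce^{-2\gamma^2m_c}\ge e^{-2\gamma^2m}$.

Hence $\hat J$ is near with probability at least $\frac12e^{-2\gamma^2m}$. By (3), $4\gamma^2m\ge\Gamma-\ln4\ge\Gamma/2$. Together with $m=\Omega(\ell/\varepsilon^2)$, this proves (i).

*Part (ii): the revealed set.* Put $A=\Gamma/(2\gamma^2n_*)$. Draw $(u_1,\dots,u_K)$ uniformly from the simplex $\{u\ge0:\sum_ju_j\le A\}$, and let
$$U=\{i:\ e^{-E_i^j}\le u_j\text{ for some }j\},\qquad\mathcal R=(E,u).$$
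Given $u$, tokens belong to $U$ independently, each with probability at most $A$. The expectation in (3) is therefore at most $(1+\gamma^2A)^{n_*}\le e^{\Gamma/2}$. So every decoder satisfies
$$\Pr[\hat J\text{ is near}]\le e^{-\Gamma/4}\le\delta .\tag{4}$$

*Part (ii): staying in the revealed set.* For the query $q_{J^*}$, ranking $j$ lists the tokens in increasing order of $T_i^j=e^{\rho'-s_i-E_i^j}$. We have $T_i^j\ge e^{-E_i^j}$, with equality on $I(J^*)$. Let $T^j$ be this quantity for the last token retrieved from ranking $j$, or $0$ if there is none.

Condition on $J^*$, the values, the coins and the history of the run. At least $n_*-m\ge n_*/2$ tokens of $I(J^*)$ have not been retrieved from any ranking, since $n_*\ge8\Gamma/\varepsilon^2$. Their $T_i^j$ are independent and uniform on $(T^j,1)$. Each retrieval thus increases $\sum_jT^j$ by at most $2/n_*$ in conditional expectation. By Markov's inequality, the run ends with $\sum_jT^j\le16m/n_*$ with probability at least $7/8$.

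The run stays in $U$ if $u_j\ge T^j$ for all $j$. Given the run, this has probability $(1-\sum_jT^j/A)_+^K$. When $\sum_jT^j\le16m/n_*$, that probability is at least
$$f=(1-x)_+^K,\qquad x=32\gamma^2m/\Gamma .$$

*Part (ii): decoding.* Let $\phi_J(v,E)$ be the failure probability on $q_J$ over the fresh coins. Applying the guarantee to a query that maximizes $\phi_J$ gives $\mathbb E\max_J\phi_J\le\delta$. So the event $\mathcal G=\{\max_J\phi_J\le8\delta\}$ has probability at least $7/8$.

Let $\alpha_J$ be the probability over the coins that the run on $q_J$ stays in $U$ and accepts. It is a function of $(\mathcal R,v_U)$. Let $\hat J$ maximize $\alpha_J$. On $\mathcal G\cap\mathcal V$, every $J$ that is not near has $\alpha_J\le8\delta$.

Four events each have probability at least $7/8$: $\mathcal G$, $\mathcal V$, accuracy of the run on $q_{J^*}$, and $\sum_jT^j\le16m/n_*$. None involves $u$. Hence $\mathbb E[\alpha_{J^*}\mathbb 1_{\mathcal G\cap\mathcal V}]\ge f/2$, and
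$$\Pr[\hat J\text{ is near}]\ge\Pr[\mathcal G\cap\mathcal V\cap\{\alpha_{J^*}>8\delta\}]\ge f/2-8\delta .$$
With (4), this gives $f\le18\delta\le e^{-\ell/2}$. Either $x\ge1/2$, or $e^{-2Kx}\le f$ and so $x\ge\ell/(4K)$. In both cases
$$m\ge\frac{\Gamma\min(1,\ell/K)}{128\gamma^2}.$$
Together with $m=\Omega(\ell/\varepsilon^2)$, this proves (ii). ∎

### A.8 Proof of Proposition 1

Let the keys be the standard basis of $\mathbb R^n$. Let half of the values be $+1$ and half $-1$, so that $M=1$. Put $\eta=\frac13(\rho^2/m)^{1/3}$ and
$$I=\{i:\ \ln\tau-\eta\le E_i<\ln\tau+\eta\},\qquad q=2\eta\sum_{i\in I}v_ik_i .$$
All asymptotic statements below hold in probability. We have $|I|=(2+o(1))\eta m$, so $\|q\|^2=(8/27+o(1))\rho^2$. Only the weights in $I$ differ from $1$, each by $O(\eta)$, so the true output is $O(\eta^2)$.

The threshold sample $\{i:s_i+E_i\ge\ln\tau\}$ consists of the positive tokens with $E_i\ge\ln\tau-\eta$ and the negative tokens with $E_i\ge\ln\tau+\eta$. Its size is $m\cosh\eta+O(\sqrt m)=m+O(\sqrt m)$. Its values sum to $m\sinh\eta+O(\sqrt m)=(1+o(1))\eta m$.

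The priority sample consists of the $m$ largest perturbed scores, so it differs from the threshold sample in $O(\sqrt m)$ tokens. Its threshold tends to $\tau$, because all scores tend to zero.

In both schemes, a sampled token receives the larger of $w_i$ and the threshold as its HT weight. Since $w_i\le e^{2\eta}$ and $\tau\ge2$, these weights are all equal. Each estimate is therefore the plain average of its sampled values, which is $(1+o(1))\eta$. The error exceeds $\frac34\eta$ with probability tending to $1$. ∎
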